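\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\pre}[1]{{}^\bullet{#1}}
\newcommand{\post}[1]{{#1}^\bullet}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\wsks}{$\mathsf{WS}\kappa\mathsf{S}$}
\newcommand{\EXP}{\mathsf{EXPTIME}}
\newcommand{\safe}{\textsf{safe}}
\newcommand{\unknown}{\textsf{unknown}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}

\begin{document}

\begin{frontmatter}

\title{Verifying Recursive Architectures in Single Exponential Time with Counting Invariants of Fixed Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bozga, Iosif and Sifakis verify component-based systems with recursive architectures by means of trap and mutex invariants. They place the resulting verification condition in $4\EXP$. Under the same hypotheses (a fixed signature, and tight inductive definitions that allocate each variable once), we give a sound method that proves strictly more and runs in single exponential time. For each fixed $k\geq1$, it succeeds whenever safety follows from counting invariants of order $k$. These are conjunctions of weighted token counts, compared with constants at most $k$, that are inductive for structural reasons. Traps and mutexes have order one. The running time is $n^{O(1)}2^{O(w^{k+2}\log w)}$ on inputs of size $n$ and width $w$, and for some signatures no method with this guarantee runs in time $n^{O(1)}2^{o(w^{k+1})}$. The speed-up cannot be obtained by deciding the original condition, which we show to be $2\EXP$-complete.
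\end{abstract}

\begin{keyword}
Parameterized Verification \sep Component-based Systems \sep Structural Invariants \sep Complexity
\end{keyword}

\end{frontmatter}

\section{Introduction}

A few inductive definitions suffice to describe all rings, all pipelines or all trees built from given finite-state components. Whether every system in such a family avoids deadlock, or respects a critical section, is undecidable. A verification method must therefore be allowed to give up, and it is judged by two criteria: which safe families it is guaranteed to recognize, and at what cost.

The method of Bozga, Iosif and Sifakis \cite{BIS} views each system of the family as a Petri net. Their main theorem \cite[Theorem~3]{BIS} provides a \wsks\ formula that is unsatisfiable when, in every one of these nets, traps and mutexes exclude all errors. They bound the cost of checking the formula by $4\EXP$.

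In this paper we improve the method on both criteria. The starting point is that a verifier need not \emph{decide} whether a class of invariants proves safety. It must answer \safe\ when they do, and it must not answer \safe\ when an error is reachable. In the remaining cases either answer is acceptable. This freedom turns out to be worth a full exponential.

\subsection{Running Example}\label{sec:example}

We use a variant of the token ring of \cite{BIS}. A station of type $\mathsf S$ is in state $q_1$ if it holds a token, and in state $q_0$ otherwise. An interaction $\mathsf T(x,y)$ moves $x$ from $q_1$ to $q_0$ and $y$ from $q_0$ to $q_1$. The rings with exactly two tokens are defined by:
\begin{align*}
\mathit{Ring}() &\leftarrow \exists x\exists y~.~\mathsf T(y,x) * \mathit{Chain}_2(x,y)\\
\mathit{Chain}_{i+j}(x,y) &\leftarrow \exists z~.~\mathsf S^{q_i}(x) * \mathsf T(x,z) * \mathit{Chain}_j(z,y) && i\leq1,~i+j\leq2\\
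\mathit{Chain}_{i+j}(x,y) &\leftarrow \mathsf S^{q_i}(x) * \mathsf T(x,y) * \mathit{Last}_j(y) && i,j\leq1\\
\mathit{Last}_j(x) &\leftarrow \mathsf S^{q_j}(x) && j\leq1
\end{align*}
Three stations can never be in state $q_1$ together. Traps and mutexes do not prove this, but counting tokens up to two does (Example~\ref{ex:ring}).

\subsection{Contributions of this Work}

We work under the hypotheses of \cite[Theorem~3]{BIS}, recalled in Assumption~\ref{ass:sid}. As in that paper, the signature is fixed. Our upper bounds hold for every signature, and each lower bound holds for a suitable one. The \emph{width} $w$ of an input measures its largest rule and the length of the query, and is polynomial in the input size $n$.

\begin{enumerate}
\item We consider \emph{counting invariants of order $k$}. Order one already covers traps, siphons and mutexes. It also covers conjunctions, of any length, in which some constraints are inductive only because others disable certain transitions.
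\item For each fixed $k\geq1$, we give a sound algorithm that succeeds whenever these invariants exclude all errors, and that runs in time $n^{O(1)}2^{O(w^{k+2}\log w)}$ (Theorem~\ref{thm:main}). For $k=1$ it proves every query proved by the method of \cite{BIS}, and some others.
\item The verification condition of \cite{BIS} is $2\EXP$-complete (Theorem~\ref{thm:exact}). Hence no solver for that condition can match our running time.
\item Our bounds are close to optimal. Every sound method that subsumes the one of \cite{BIS} solves an $\EXP$-hard problem (Theorem~\ref{thm:exp}). Invariants of order $k$ cannot be subsumed in time $n^{O(1)}2^{o(w^{k+1})}$ (Theorem~\ref{thm:order}). If the order may grow with the system, they cannot be subsumed by any algorithm (Theorem~\ref{thm:undec}).
\end{enumerate}

The formula of \cite{BIS} quantifies universally over invariants, which calls for the complementation of an automaton. We avoid this step. From a firing sequence we extract a \emph{certificate}, attached to the nodes of the rewriting tree, which shows that no counting invariant separates the first marking from the last. A dimension argument shows that, at each node, only polynomially many instants of the sequence matter. The algorithm then searches for a tree with a small certificate, which is an emptiness test.

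Section~\ref{sec:systems} recalls the model, and Section~\ref{sec:invariants} defines the invariants. Section~\ref{sec:verification} develops certificates and proves the main theorem. The lower bounds are in Section~\ref{sec:lower}. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and open questions.

\section{Component-based Systems}\label{sec:systems}

\subsection{Definitions}

We write $[i,j]$ for $\{i,\ldots,j\}$. The definitions in this subsection are those of \cite{BIS}. A \emph{signature} lists finitely many component types, each with its own finite set of ports, and finitely many interaction types, each with a tuple of ports. A \emph{behavior map} gives each component type a finite state machine whose moves are labeled by its ports. A \emph{set of inductive definitions} (SID) consists of rules
\[
\mathcal A(x_1,\ldots,x_a)\leftarrow\exists y_1\ldots\exists y_b~.~\psi .
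\]
Here the variables are pairwise distinct, and $\psi$ is a separating conjunction of component atoms $\mathsf C^q(x)$, interaction atoms and predicate atoms. The atom $\mathsf C^q(x)$ \emph{allocates} $x$ as a component of type $\mathsf C$ with initial state $q$.

\begin{assumption}\label{ass:sid}
The sentence describing the initial configurations is the body of the only rule of a nullary predicate that occurs nowhere else. Each rule has at most one component atom. Each variable of a rule occurs exactly once among the arguments of its component and predicate atoms. The SID is \emph{tight}: variables and argument positions of predicates can be given component types that agree with all atoms, including the ports of interaction atoms.
\end{assumption}

This is tightness together with Assumptions~1 and~2 of \cite{BIS}. We read the latter as forbidding repeated arguments in a predicate atom, as \cite[Lemma~2]{BIS} requires.

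A \emph{rewriting tree} is a finite tree labeled by rules. Its root $\epsilon$ carries the rule of the sentence. A node $v$ has one child $vi$ for the $i$-th predicate atom of its rule, labeled by a rule for that predicate. Unfolding the tree yields a set of components, one per quantified variable, and a set of interactions.

The \emph{canonical net} of the tree has a place $q[u]$ for each state $q$ of each component $u$. For each interaction between pairwise distinct components, and each choice of moves labeled by its ports, it has a transition $t$. The sets $\pre t$ and $\post t$ consist of the sources and the targets of these moves. If an interaction is generated twice, we keep both copies, which affects nothing below.

The component atoms define the initial marking $m_0$. A marking is \emph{precise} if it puts exactly one token in the places of each component. Reachable markings are precise. We consider only precise markings, and view them both as sets and as $0/1$ vectors. Firing $t$ adds the vector $\eff(t)=\ind{\post t}-\ind{\pre t}$.

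\subsection{Decision Problems}

A \emph{query} consists of a SID, a behavior map and a description of the \emph{error markings}. In a \emph{deadlock} query, these are the markings that enable no transition. In a \emph{reachability} query, given by a tuple of states $\langle q_1,\ldots,q_a\rangle$, they are the markings that contain pairwise distinct places $q_1[u_1],\ldots,q_a[u_a]$.

A query is \emph{safe} if no canonical net can reach an error marking. By \cite[Theorem~2]{BIS}, no model of the sentence can then reach an error. A \emph{verifier} is an algorithm that halts on every query and answers \safe\ or \unknown. It is \emph{sound} if it answers \safe\ only on safe queries.

\subsection{Decomposition of Canonical Nets}

Fix a rewriting tree and a node $v$ with children $v1,\ldots,vp$. Let $B_v$ be the set of places of the components denoted by the variables of the rule at $v$. Let $\partial_v\subseteq B_v$ be the part that comes from the parameters, and let $L_v=B_v\setminus\partial_v$. Let $T_v$ be the set of transitions generated by the interaction atoms of this rule. A transition is \emph{below} $v$ if it belongs to $T_u$ for some node $u$ of the subtree rooted at $v$, including $v$. By $P_v$ we denote the union of the sets $L_u$ over this subtree. The scoping of variables and Assumption~\ref{ass:sid} give:
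\begin{enumerate}
\item[(D1)] The sets $L_v$ partition the places, the sets $T_v$ partition the transitions, and $\partial_\epsilon=\emptyset$. Transitions of $T_v$ touch only places of $B_v$.
\item[(D2)] The sets $\partial_{v1},\ldots,\partial_{vp}$ are pairwise disjoint subsets of $B_v$.
\item[(D3)] Only transitions below $v$ touch $L_v$. No transition below $vi$ touches $B_v\setminus\partial_{vi}$.
\end{enumerate}
When components are named by variables, the sets $B_v$, $\partial_v$, $\partial_{vi}$ and $T_v$ depend only on the rule at $v$.

The \emph{width} of a query is the least $w\geq2$ that bounds $|B_v|$, $|T_v|$ and $p$ for all rules, as well as the length of the tuple of states, if there is one. Since the signature is fixed, $w$ is polynomial in the size $n$ of the query.

\section{Structural Invariants}\label{sec:invariants}

Following \cite{BIS}, a set of places $\sigma$ is a \emph{trap} if it meets $m_0$, and meets $\post t$ whenever it meets $\pre t$. It is a \emph{mutex} if $|\sigma\cap m_0|=1$ and $|\sigma\cap\pre t|=|\sigma\cap\post t|\leq1$ for all $t$. The \wsks\ encoding in \cite{BIS} also tolerates transitions for which both cardinalities are at least two. All our results hold for either reading.

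A query satisfies the \emph{trap--mutex condition} if, in each canonical net, each error marking misses some trap or fails to meet some mutex in exactly one place. This is the condition encoded by the unsatisfiability of the formul{\ae} of \cite[Theorem~3]{BIS}.

A \emph{weight} is a function $y$ from places to $\mathbb N$, extended to sets by $y(X)=\sum_{x\in X}y(x)$. A transition $t$ \emph{increases} $y$ if $y(\post t)>y(\pre t)$. For $j\in\mathbb N$, a marking $m$ satisfies the \emph{upper constraint} $y\leq j$ if $y(m)\leq j$, and the \emph{lower constraint} $y>j$ if $y(m)>j$. The constraint $y\leq j$ \emph{blocks} $t$ if $y(\pre t)>j$.

\begin{definition}\label{def:counting}
A \emph{counting invariant of order $k$} is a set $F$ of constraints with constants $j\leq k$, all satisfied by $m_0$, with the following property. If a transition $t$ is blocked by no upper constraint of $F$, then:
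\begin{enumerate}
\item[(a)] $y(\post t)\leq y(\pre t)$, for each upper constraint $y\leq j$ of $F$, and
\item[(b)] $y(\post t)\geq y(\pre t)$ or $y(\post t)>j$, for each lower constraint $y>j$ of $F$.
\end{enumerate}
A query is \emph{$k$-provable} if each error marking of each canonical net violates some counting invariant of order $k$ of that net. A verifier is \emph{$k$-complete} if it answers \safe\ on all $k$-provable queries.
\end{definition}

There is no bound on the number of constraints or on their supports, and the invariants of different nets need not be related.

\begin{lemma}\label{lem:basic}
Every query that satisfies the trap--mutex condition is $1$-provable. Every $k$-provable query is safe.
\end{lemma}
\begin{proof}
A trap $\sigma$ gives the counting invariant $\{\ind\sigma>0\}$. A mutex $\sigma$ gives $\{\ind\sigma\leq1,~\ind\sigma>0\}$, because each transition is blocked or leaves the count unchanged. For the second claim, a transition enabled in a marking that satisfies $F$ is not blocked. By (a) and (b), the next marking satisfies $F$ too.
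\end{proof}

\begin{example}[contd.\ from \S\ref{sec:example}]\label{ex:ring}
The query $\langle q_1,q_1,q_1\rangle$ is $2$-provable: give weight one to the places $q_1[u]$ and take the constraint $y\leq2$.

It does not satisfy the trap--mutex condition. Consider four stations and $m=\{q_1[1],q_1[2],q_1[3],q_0[4]\}$. A trap that misses $\post t$ misses $\pre t$. Applying this to $\mathsf T[4,1]$, $\mathsf T[1,2]$ and $\mathsf T[2,3]$, in this order, shows that a trap missing $m$ would be empty, which is impossible. For a mutex $\sigma$, the difference $\ind\sigma(q_1[u])-\ind\sigma(q_0[u])$ is the same for all $u$. If it were $\pm1$, we would have $|\sigma\cap m_0|=2$. So it is zero, and $|\sigma\cap m|=|\sigma\cap m_0|=1$. \hfill$\blacksquare$
\end{example}

\section{Parametric Verification using Certificates}\label{sec:verification}

We fix $k\geq1$; constants hidden in the $O$-notation may depend on $k$. Until \S\ref{sec:algorithm} we also fix a rewriting tree and its canonical net. The \emph{reversed net} exchanges $\pre t$ and $\post t$ for all $t$. It also satisfies (D1)--(D3), so certificates can be defined and built for it in the same way, with the roles of the first and last markings exchanged.

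\subsection{Certificates}

Suppose that $y\leq j$ holds at the start of a firing sequence and fails later. Then some transition that increases $y$ has been fired. A certificate is a system of signposts on the edges of the tree that leads to such a transition, for all $y$ at once. Each signpost sees only a summary of $y$.

For $v\neq\epsilon$, we call \emph{edge $v$} the edge between $v$ and its parent. A \emph{summary} at this edge is a tuple $s=(b,j,c,d)$ with $b:\partial_v\to[0,k+1]$, $j,c\in[0,k]$ and $d\in[0,k+1]$. Intuitively, $b$ is the restriction of $y$ to $\partial_v$, and $c$ and $d$ are the initial and final weights of the tokens in $P_v$.

A \emph{list} at edge $v$ is a finite sequence of \emph{entries}. Each entry consists of a set of summaries and a direction, \emph{up} or \emph{down}. The sets in a list are pairwise disjoint.

Fix markings $m_0$ and $m$. A \emph{scenario} at a node $v$ with $p$ children consists of a function $z:B_v\to[0,k+1]$, a number $j\in[0,k]$, and numbers $c_i\in[0,k]$ and $d_i\in[0,k+1]$ for $i\in[1,p]$. We put
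\[
c_0=z(m_0\cap L_v)+\sum_{i=1}^pc_i,\qquad d_0=\min\Big(k+1,~z(m\cap L_v)+\sum_{i=1}^pd_i\Big),
\]
and require $c_0\leq j$. The scenario gives edge $vi$ the summary $(z|_{\partial_{vi}},j,c_i,d_i)$. If $v\neq\epsilon$, it gives edge $v$ the summary $(z|_{\partial_v},j,c_0,d_0)$.

\begin{definition}\label{def:certificate}
Let $U$ be a set of transitions. A \emph{certificate} for $(m_0,m,U)$ consists of a list at each edge, and of a rational \emph{date} for each entry and each transition of $U$. Dates increase strictly along each list.

In a scenario at $v$, an edge incident to $v$ whose summary belongs to an entry of its list takes the direction and the date of this entry. The other incident edges have no direction. The \emph{causes} of the scenario are the incident edges directed away from $v$, and the transitions of $U\cap T_v$ that increase $z$. We require, for every node $v$ and every scenario at $v$:
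\begin{enumerate}
\item[(C1)] for each incident edge directed towards $v$, there is a cause with the same or an earlier date;
\item[(C2)] for each $t\in U\cap T_v$ with $z(\pre t)>j$, there is a cause with a strictly earlier date than $t$;
\item[(C3)] if $v=\epsilon$ and $d_0>j$, there is a cause.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:cert-inv}
Suppose that $(m_0,m,U)$ has a certificate, and that $(m,m_0,U)$ has a certificate in the reversed net. Then $m$ satisfies every counting invariant of order $k$ of the net marked with $m_0$.
\end{lemma}
\begin{proof}
Consider first a constraint $y\leq j$ satisfied by $m_0$, where $j\leq k$ and $y$ takes values in $[0,k+1]$. It induces at each node $v$ the scenario with
\[
z=y|_{B_v},\qquad c_i=y(m_0\cap P_{vi}),\qquad d_i=\min(k+1,~y(m\cap P_{vi})).
\]
Then $c_0=y(m_0\cap P_v)\leq j$ and $d_0=\min(k+1,y(m\cap P_v))$. So the two ends of each edge give it the same summary.

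Suppose that one of these scenarios has a cause with date $\theta$. If this cause is an edge, cross it. The edge is directed towards the node just reached, so (C1) provides a cause there with date at most $\theta$. Repeat this step. The walk never crosses an edge backwards, so it stops, because the tree is finite. Hence some transition of $U$ with date at most $\theta$ increases $y$. With (C2) and (C3), we obtain:
\begin{enumerate}
\item[(i)] if $y\leq j$ blocks $t\in U$, then a transition of $U$ with a strictly earlier date increases $y$;
\item[(ii)] if $y(m)>j$, then a transition of $U$ increases $y$.
\end{enumerate}

Now let $F$ be a counting invariant of order $k$. In each constraint, replace the weight $y$ by $\min(y,j+1)$. For any set $X$, this preserves the truth value of $y(X)\leq j$, and it preserves $y(X)$ when that inequality holds. Thus $F$ remains a counting invariant, satisfied by the same markings, and all its weights are at most $k+1$.

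Suppose that $F$ blocks a transition of $U$, and choose one with least date. By (i), an earlier transition of $U$ increases the weight of an upper constraint. By (a), that transition is blocked too, a contradiction. So (a) and (b) hold for all $t\in U$. By (ii), $m$ satisfies the upper constraints of $F$.

Finally, let $y>j$ belong to $F$, and suppose that $y(m)\leq j$. Then (i) and (ii) apply to $y\leq j$ in the reversed net, started from $m$. By (b), each transition of $U$ that increases $y$ in the reversed net is blocked there by $y\leq j$. By (i), there is no earliest such transition, so there is none. Now (ii) gives $y(m_0)\leq j$, although $m_0$ satisfies $F$.
\end{proof}

\subsection{From Firing Sequences to Certificates}\label{sec:run}

Fix a firing sequence $m_0\xrightarrow{t_1}m_1\cdots\xrightarrow{t_\ell}m_\ell=m$. Let $U=\{t_1,\ldots,t_\ell\}$, and date each transition of $U$ by the index of its first occurrence.

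For a node $v$ and $\tau\in[0,\ell]$, let $e_v^\tau$ be the restriction to $\partial_v$ of the sum of the vectors $\eff(t_l)$, over those $l\leq\tau$ for which $t_l$ is below $v$. We define two affine functions of a summary $s=(b,j,c,d)$:
\begin{equation}\label{eq:forms}
I_v^\tau(s)=c-b\cdot e_v^\tau,\qquad O_v^\tau(s)=j-I_v^\tau(s)-b(m_\tau\cap\partial_v).
\end{equation}
Intuitively, $I_v^\tau$ is the weight left inside the subtree, assuming that none was created there. Likewise, $O_v^\tau$ bounds the weight left outside. A negative value reveals the side on which weight was created.

If $t_\tau$ is below $v$, then $O_v^\tau=O_v^{\tau-1}$, and we put $h_v^\tau=I_v^\tau$. Otherwise $I_v^\tau=I_v^{\tau-1}$, and we put $h_v^\tau=O_v^\tau$. We also put $h_v^0=O_v^0$ and $h_v^{\ell+1}=I_v^\ell-d$. A summary $s$ \emph{fails} at the least $\tau\in[0,\ell+1]$ with $h_v^\tau(s)<0$, if there is one. Since $I_v^0(s)=c\geq0$, we have for all $\tau\leq\ell$:
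\begin{equation}\label{eq:fail}
s\text{ has not failed by time }\tau\iff I_v^l(s)\geq0\text{ and }O_v^l(s)\geq0\text{ for all }l\leq\tau.
\end{equation}

The list at edge $v$ has one entry for each time $\tau$ at which some summary fails. This entry contains the summaries that fail at $\tau$, and its date is $\tau$. Its direction is up if $h_v^\tau$ was defined as $O_v^\tau$, and down otherwise.

\begin{lemma}\label{lem:run-cert}
These lists and dates form a certificate for $(m_0,m,U)$.
\end{lemma}
\begin{proof}
Fix a scenario at $v$. For $i\geq1$, let $I_i^\tau$ and $O_i^\tau$ be the values of (\ref{eq:forms}) at edge $vi$, on the summary given by the scenario. Let $I_0^\tau$ and $O_0^\tau$ be the values at edge $v$. If $v$ is the root, we use the same formul{\ae}, which give $I_0^\tau=c_0$ and $O_0^\tau=j-c_0\geq0$.

Add up the effects of those of the first $\tau$ steps that are below $v$, and restrict the sum to $B_v$. By (D1)--(D3), the result can be written in two ways:
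\[
e_v^\tau+(m_\tau-m_0)|_{L_v}=\sum_{l\leq\tau,~t_l\in T_v}\eff(t_l)+\sum_{i=1}^pe_{vi}^\tau .
\]
Put $\gamma^\tau=\sum_{l\leq\tau,\,t_l\in T_v}z\cdot\eff(t_l)$. Taking the scalar product with $z$, and using the definitions of $c_0$ and $O_0^\tau$, we obtain:
\begin{align}
I_0^\tau&=\sum_{i=1}^pI_i^\tau+z(m_\tau\cap L_v)-\gamma^\tau,\label{eq:inner}\\
j+\gamma^\tau&=O_0^\tau+\sum_{i=1}^pI_i^\tau+z(m_\tau\cap B_v).\label{eq:balance}
\end{align}
We call $O_0^\tau,I_1^\tau,\ldots,I_p^\tau$ the \emph{far} values. The other value of each incident edge is its \emph{near} value.

\smallskip\noindent\emph{Claim.} Let $\tau\leq\ell$, and suppose that no cause has date at most $\tau$. Then the summary of no incident edge has failed by time $\tau$, and $z(m_\tau\cap B_v)\leq j$.
\smallskip

We argue by induction on $\tau$, so no summary has failed before $\tau$. If a far value were negative at time $\tau$, then by (\ref{eq:fail}) it would be the value of the function $h^\tau$ of that edge. The edge would then be directed away from $v$ with date $\tau$, and so be a cause. Hence all far values are nonnegative. Moreover $\gamma^\tau\leq0$, because the transitions of $T_v$ fired so far have dates at most $\tau$ and so do not increase $z$.

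By (\ref{eq:balance}), the sum of $z(m_\tau\cap B_v)$ and any one far value is at most $j$. In particular $z(m_\tau\cap B_v)\leq j$. By (\ref{eq:forms}), the near value of an edge with boundary $\partial\subseteq B_v$ equals $j$ minus its far value minus $z(m_\tau\cap\partial)$. So the near values are nonnegative too, and (\ref{eq:fail}) proves the claim.

The claim gives (C1) for edges with date at most $\ell$. If $t\in U\cap T_v$ has date $\tau+1$, then $\pre t\subseteq m_\tau\cap B_v$. So the claim gives (C2) as well.

It remains to check (C1) for the date $\ell+1$, and (C3). Entries with date $\ell+1$ point down, so the former concerns only edge $v$. All causes have date at most $\ell+1$, so we may assume that there is no cause at all. By the claim, no summary has failed by time $\ell$. None fails at time $\ell+1$ on an edge $vi$, since that edge would be a cause. Hence $I_i^\ell\geq d_i$ for all $i\geq1$. As $\gamma^\ell\leq0$, equation (\ref{eq:inner}) gives $I_0^\ell\geq d_0$. If $v\neq\epsilon$, the summary of edge $v$ therefore does not fail at time $\ell+1$. If $v=\epsilon$, we get $d_0\leq c_0\leq j$.
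\end{proof}

\subsection{The Size of Certificates}

There are exponentially many summaries at an edge, so an arbitrary list takes exponentially many bits to write down. The lists that come from firing sequences are much smaller, however long the sequence is.

\begin{lemma}\label{lem:short}
Let $D=|\partial_v|+3$. The list built in \S\ref{sec:run} at edge $v$ has at most $\binom{D+k+1}{k+1}+1$ entries. Without its dates, it has a code of $O(D^{k+2}\log D)$ bits, from which it can be recovered in time $2^{O(D)}$.
\end{lemma}
\begin{proof}
View summaries as points of $[0,k+1]^D$. Let $\tau_1<\cdots<\tau_r$ be the dates in the list other than $\ell+1$, and put $h_a=h_v^{\tau_a}$. Let $R_0$ be the set of all summaries, and let $R_a=\{s\in R_{a-1}\mid h_a(s)\geq0\}$. The $a$-th entry is the nonempty set $R_{a-1}\setminus R_a$.

If $s\in R_a$, both values in (\ref{eq:forms}) are nonnegative integers at time $\tau_a$, and their sum is at most $j\leq k$. Therefore
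\begin{equation}\label{eq:range}
h_a(s)\in[0,k]\quad\text{for all }s\in R_a.
\end{equation}
Choose $s_a\in R_{a-1}\setminus R_a$, and consider the polynomial $Q_a=\prod_{i=0}^k(h_a-i)$. We have $Q_a(s_a)\neq0$, because $h_a(s_a)<0$. By (\ref{eq:range}), $Q_a(s_{a'})=0$ whenever $a'>a$. Hence $Q_1,\ldots,Q_r$ are linearly independent. They have degree at most $k+1$ in $D$ variables, so $r\leq\binom{D+k+1}{k+1}=O(D^{k+1})$.

The coefficients of the functions $h_a$ can be arbitrarily large, so we cannot store them. We use instead the classical bound on threshold functions (cf.\ \cite{MTT}). Let $h$ be an affine function with integer coefficients. Consider the following linear system in the $D+1$ coefficients of an affine function $g$: for each $s\in[0,k+1]^D$, require $g(s)\geq0$ if $h(s)\geq0$, and $g(s)\leq-1$ otherwise. The system is feasible and its matrix has full column rank, so its solution set has a vertex. By Cramer's rule, a positive integer multiple of this vertex has integer coordinates of absolute value at most $(D+1)!\,(k+1)^{D+1}$. So the set of summaries on which $h$ is negative has a \emph{threshold code} of $O(D^2\log D)$ bits.

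Split $[1,r]$ into maximal intervals on which the affine hull of $R_a$ is constant. The hulls decrease, so there are at most $D+2$ intervals. For an interval $[a',a'']$ we store:
\begin{itemize}
\item a threshold code for $h_{a'}$,
\item an affine basis of the hull, chosen among the points of $R_{a''}$, and
\item for each $a\in[a'+1,a'']$, the values of $h_a$ on this basis.
\end{itemize}
These values belong to $[0,k]$, by (\ref{eq:range}). They determine $h_a$ on the hull, which contains $R_{a-1}$. Thus $R_1,\ldots,R_r$ can be computed in turn, in total time $2^{O(D)}$. We also store the directions, and a threshold code for $h_v^{\ell+1}$. The total length is $O(D^3\log D+rD)$, which is $O(D^{k+2}\log D)$.
\end{proof}

A code is \emph{short} if it decodes to a list and meets the bounds of Lemma~\ref{lem:short} on the length and on the number of entries. It need not come from a firing sequence.

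\subsection{The Verification Algorithm}\label{sec:algorithm}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix a signature and $k\geq1$. There is a sound and $k$-complete verifier for the deadlock and reachability queries that satisfy Assumption~\ref{ass:sid}. On queries of size $n$ and width $w$, it runs in time
\[
n^{O(1)}\cdot2^{O(w^{k+2}\log w)}.
\]
In particular, it runs in single exponential time, and it answers \safe\ on every query that satisfies the trap--mutex condition.
\end{theorem}
\begin{proof}
A \emph{witness} consists of a rewriting tree with initial marking $m_0$, an error marking $m$, a set $U$ of transitions, a certificate for $(m_0,m,U)$, and a certificate for $(m,m_0,U)$ in the reversed net. All lists must be given by short codes. The verifier answers \unknown\ if a witness exists, and \safe\ otherwise.

\emph{Soundness.} Suppose that a firing sequence leads to an error marking. Read backwards, it is a firing sequence of the reversed net, with the same set $U$. Lemmas~\ref{lem:run-cert} and~\ref{lem:short}, applied to both sequences, give a witness.

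\emph{Completeness.} If a witness exists, its error marking satisfies all counting invariants of order $k$, by Lemma~\ref{lem:cert-inv}. So the query is not $k$-provable. The claim about the trap--mutex condition follows from Lemma~\ref{lem:basic}.

\emph{Running time.} We describe a witness by giving each node $v$ a \emph{label}, which consists of:
\begin{enumerate}
\item the rule at $v$ and the sets $m_0\cap B_v$, $m\cap B_v$ and $U\cap T_v$;
\item for each certificate, a short code at each edge incident to $v$;
\item for each certificate, a total preorder on the entries of these lists and the transitions of $U\cap T_v$, strictly increasing along each list;
\item for a reachability query, for each state $q$ of the tuple and each $u\in\{v,v1,\ldots,vp\}$, the number of places of $m\cap P_u$ with state $q$, capped at the multiplicity of $q$ in the tuple.
\end{enumerate}
A label is \emph{valid} if it passes the following tests. Both markings are precise on $B_v$, and $m_0$ agrees with the component atom of the rule, if any. Conditions (C1)--(C3) hold for both certificates, with dates compared by the preorders. For a deadlock query, $m\cap B_v$ enables no transition of $T_v$. For a reachability query, each counter of $v$ is the capped sum of the counters of the children and the contribution of $m\cap L_v$; at the root, it must equal the multiplicity.

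The \emph{interface} of an edge $u$ consists of its predicate, the sets $m_0\cap\partial_u$ and $m\cap\partial_u$, its two codes and its counters. A witness yields a tree of valid labels in which adjacent labels agree on their common interface.

Conversely, take such a tree. The local markings fit together into the initial marking and an error marking, and the sets $U\cap T_v$ define $U$. For each certificate, we choose dates from the root downwards. On reaching $v$, the only objects of its preorder that already have dates are the entries at edge $v$. These dates are strictly increasing, as the preorder requires. Since $\mathbb Q$ is dense and has no endpoints, they extend to dates that realize the whole preorder. We obtain a witness.

By (D2), the numbers $D$ of the edges incident to a node add up to $O(w)$. The codes in a label thus take $O(w^{k+2}\log w)$ bits. The preorders involve $O(w^{k+1})$ objects and take $O(w^{k+1}\log w)$ bits. The counters take $O(w^2)$ bits. So there are $n\cdot2^{O(w^{k+2}\log w)}$ labels, and each is tested by enumerating $2^{O(w)}$ scenarios.

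Finally, we compute the least set of interfaces with the following property: if a valid non-root label has all its child interfaces in the set, then so is its parent interface. A witness exists if and only if some valid root label has all its child interfaces in this set. The computation takes time polynomial in the number of labels.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In the reductions below, a rule may allocate many variables. This abbreviates the use of unary predicates with rules $\mathcal A(x)\leftarrow\mathsf C^q(x)$. Each variable has a single type and is either allocated or passed on exactly once, and no interaction is generated twice. The SIDs therefore meet the hypotheses of \cite[Theorem~3]{BIS}.

We use alternating Turing machines, and the equality $\mathsf{ASPACE}(f)=\mathsf{DTIME}(2^{O(f)})$ for space bounds $f\geq\log$ \cite{CKS}. A configuration is a cyclic word over a fixed alphabet $\Gamma$, in which one \emph{head letter} carries the control state. A non-halting configuration has two successors. In successor $e\in\{1,2\}$, the letter at position $i$ is $\delta_e(a,b,c)$, where $a,b,c$ are the old letters at $i-1,i,i+1$. An accepting computation is a finite tree of configurations. Each of its nodes has a \emph{mode} that fits the control state: accepting (no child), existential with a choice of $e$ (one child), or universal (two children).

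\subsection{The Trap--Mutex Condition}

\begin{theorem}\label{thm:exact}
For queries that satisfy Assumption~\ref{ass:sid}, the trap--mutex condition is decidable in $2\EXP$ over each fixed signature. Over some signature it is $2\EXP$-hard, for each of the two kinds of query, even among $1$-provable queries.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Label each node of a rewriting tree by its rule and by the sets $m_0\cap B_v$ and $m\cap B_v$. A tree automaton with exponentially many states can guess a trap or mutex $\sigma$ violated by $m$. It stores $\sigma\cap\partial_v$, and counts $\sigma\cap m_0\cap P_v$ and $\sigma\cap m\cap P_v$ up to two. We complement it by the subset construction, intersect with the automaton that checks that $m_0$ is initial and $m$ is an error, and test emptiness.

\emph{A hard problem.} Consider nondeterministic tree automata over a fixed ranked alphabet, whose states are bit vectors, and whose transitions and root states are given by Boolean circuits. It is $2\EXP$-hard to decide whether such an automaton rejects some tree. This is the argument of Seidl \cite{Seidl}, one exponential higher, and we recall it.

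Fix an alternating machine for a $2\EXP$-hard language that uses space $2^\ell$ on inputs of length $\ell$. Encode each configuration of a computation as a block of $2^\ell$ unary nodes, followed by a node that carries the mode. A tree fails to encode an accepting computation exactly when some branch has one of four defects:
\begin{itemize}
\item a block has the wrong length,
\item the first block is not the initial configuration,
\item a mode does not fit its block, or
\item a letter is not the one that $\delta_e$ prescribes from the previous block.
\end{itemize}
An automaton with states of $O(\ell)$ bits and circuits of polynomial size guesses the branch and the defect, and checks the guess with a counter. It rejects some tree if and only if the machine accepts.

\emph{From automata to equations.} For each input tree $\xi$ we build a system $E_\xi$ of equations $a=b$ and $a+b=c$, over variables with values in $\{0,1\}$. The variables in each equation are distinct.

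Each node of $\xi$ has variables for its state, and a variable $u$ that is equated with the corresponding variable of each child. The variable $u$ of the root is equated with a distinguished variable $o$, which occurs nowhere else. At each node we encode the transition circuit for its letter, and at the root also the circuit for root states. A gate $b=\neg a$ becomes $a+b=u$. A gate $c=a\wedge b$ becomes
\[
c+a'=a,\qquad c+b'=b,\qquad a+b'=c',
\]
with fresh variables $a',b',c'$. The outputs are equated with $u$. Finally, each variable introduced so far, other than $o$, is equated with a fresh twin. Thus every variable occurs in an equation of the form $a=b$. The automaton accepts $\xi$ if and only if $E_\xi$ has a solution with $o=1$.

\emph{From equations to nets.} Each variable $a$ becomes a component with places $\lo_a$ and $\hi_a$, of which $\lo_a$ is initially marked. Each equation becomes an interaction with one transition:
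\begin{align*}
a=b:&\quad\{\lo_a,\hi_b\}\to\{\hi_a,\lo_b\},\\
a+b=c:&\quad\{\lo_a,\lo_b,\hi_c\}\to\{\hi_a,\hi_b,\lo_c\}.
\end{align*}
The equation of $o$ is written as $o=u$. The component $o$ has a type of its own, with a unary interaction that loops on $\lo_o$. We add an isolated component with a single place $g$. A SID of polynomial size generates exactly these nets: its main predicate takes $u$ and the state variables as parameters, and has one rule for each letter.

Consider the deadlock query, or the reachability query for the state $\hi$ of $o$. In both cases every error marking contains $\hi_o$. In both cases $m=(m_0\setminus\{\lo_o\})\cup\{\hi_o\}$ is an error marking. Both queries are $1$-provable, because the constraint that no $\hi$ place is marked blocks all transitions except the loop.

Suppose that $E_\xi$ has a solution with $o=1$. Then $\{g\}\cup\{\hi_a\mid a=1\}$ is a mutex, and every error marking meets it at least twice.

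Suppose that there is no such solution. A trap that misses $m$ must contain $\lo_o$. It then meets the post-set $\{\hi_o,\lo_u\}\subseteq m$, a contradiction. Now let $\sigma$ be a mutex, in either reading. It contains at most one $\lo$ place. If $|\sigma\cap\pre t|$ and $|\sigma\cap\post t|$ differed, they would be $2$ and $3$, which takes two $\lo$ places. So they are equal for all $t$, and the numbers $x_a=\ind\sigma(\hi_a)-\ind\sigma(\lo_a)$ satisfy the equations. If $x_a=-1$, then $x_b=-1$ for a variable $b$ equated with $a$, which again takes two $\lo$ places. So $x$ is a $0/1$ solution, and $x_o=0$. It follows that $|\sigma\cap m|=|\sigma\cap m_0|=1$.

Hence the trap--mutex condition holds if and only if the automaton accepts all trees. Since $2\EXP$ is closed under complement, the theorem follows.
\end{proof}

The verifier of Theorem~\ref{thm:main} answers \safe\ on all the queries built in this proof, including those that violate the trap--mutex condition. It is thus strictly stronger than the method of \cite{BIS} already for $k=1$.

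\subsection{Optimality of the Running Time}

\begin{theorem}\label{thm:exp}
There is a signature with the following property. If a sound verifier answers \safe\ on all deadlock queries that satisfy the trap--mutex condition, then the set of queries on which it answers \safe\ is $\EXP$-hard.
\end{theorem}
\begin{proof}
Fix an alternating machine that accepts an $\EXP$-hard language in linear space. A \emph{cell} has one state for each letter of $\Gamma$. Its only moves are loops, one on each state, each with its own port. We have an interaction type for each tuple of one or four letters. To \emph{forbid} a tuple of letters at a tuple of cells is to add the corresponding interaction.

A predicate $\mathit{Acc}$ takes one parameter $x_i$ per tape position, and has one rule per mode. This rule allocates the cells $x_i$ in arbitrary states, and forbids at each of them the head letters that do not fit the mode. For each successor $e$ required by the mode, it quantifies new cells $y_i$ and calls $\mathit{Acc}$ on them. It forbids at $(x_{i-1},x_i,x_{i+1},y_i)$ all tuples $(a,b,c,d)$ with $d\neq\delta_e(a,b,c)$. At the top we use a copy of these rules that allocates the initial configuration.

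An initial marking is a deadlock if and only if it describes an accepting computation. So the query is not safe if the machine accepts. Every initially marked place is a trap, because $\pre t=\post t$ for all $t$. Hence $m_0$ is the only precise marking that meets all traps, and the trap--mutex condition holds if the machine does not accept.
\end{proof}

Next we show that the exponent of $w$ in Theorem~\ref{thm:main} is optimal to within one.

\begin{theorem}\label{thm:order}
For each $k\geq1$, there is a signature over which no sound and $k$-complete verifier for deadlock queries runs in time $n^{O(1)}\cdot2^{o(w^{k+1})}$.
\end{theorem}
\begin{proof}
Let $K=k+1$. By the time hierarchy theorem, some alternating machine uses space $\ell^K$ on inputs of length $\ell\geq2$, and accepts a language that cannot be decided in time $2^{\ell^K}$. Given an input, we build in polynomial time a query of width $O(\ell)$. The query will not be safe if the machine accepts, and will be $k$-provable otherwise. This implies the theorem.

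\emph{Buses.} A \emph{fact} is a pair made of a tape position and a letter. We write positions with $K$ digits in base $\ell$. We view a fact $\varphi$ as a tuple $(\varphi_1,\ldots,\varphi_K)$, where $\varphi_i$ consists of the $i$-th digit and the letter.

A \emph{bus} has a lock, with states \emph{free} (initial) and \emph{taken}. It also has a wire $(i,x)$, with states $\lo$ (initial) and $\hi$, for each $i\in[1,K]$ and each possible value $x$ of $\varphi_i$. It thus has $O(\ell)$ components. A unary interaction lets the lock move from free to taken. Two kinds of components can be attached to a bus.
\begin{itemize}
\item A \emph{sender} for $\varphi$ has states \emph{idle} (initial) and $0,\ldots,K$. It moves from idle to $0$ while moving the lock from free to taken. It moves from $i-1$ to $i$ while moving the wire $(i,\varphi_i)$ from $\lo$ to $\hi$. Each of these interactions has a reverse.
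\item A \emph{receiver} for $\varphi$ has states $0$ (initial) to $K$. It moves from $i-1$ to $i$ while moving the wire $(i,\varphi_i)$ from $\hi$ to $\lo$. Each of these interactions has a reverse.
\end{itemize}
Each receiver comes with a \emph{flag}, with states \emph{pending} (initial) and \emph{served}. A unary interaction loops on pending. The flag moves to served jointly with a loop of its receiver on state $K$. The signature depends only on $k$.

Call a system \emph{matched} if each receiver has a sender for the same fact on the same bus. A matched system can reach a deadlock. For each receiver in turn, its sender takes the lock and raises $K$ wires, the receiver lowers them, the flag is served, and the receiver and the sender undo their moves. At the end, all locks move to taken.

Suppose instead that a receiver for $\varphi$ has no matching sender. For a fact $\psi$, let $a_i(\psi)$ be the number of indices $l\in[1,i]$ with $\psi_l=\varphi_l$. On this bus and its attached components, define a weight $y$ as follows:
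\begin{itemize}
\item the place free has weight $k$, and the place $\hi$ of each wire $(i,\varphi_i)$ has weight $1$;
\item state $i$ of a receiver for $\psi$ has weight $a_i(\psi)$;
\item state $i$ of a sender for $\psi$ has weight $k-a_i(\psi)$, which is nonnegative because $\psi\neq\varphi$.
\end{itemize}
All other places have weight zero. Then $y(m_0)=k$, and no transition increases $y$. The constraint $y\leq k$ blocks the transition that serves our receiver, whose state $K$ has weight $k+1$. Let $y'$ be the indicator of the place served of its flag. Then $\{y\leq k,~y'\leq0\}$ is a counting invariant of order $k$. Every deadlock violates it, because a pending flag can move.

\emph{The SID.} It generates a finite tree of modes with one bus per node. It attaches:
\begin{enumerate}
\item to the bus of the root, any number of senders for facts that are true of the initial configuration;
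\item for each edge that stands for successor $e$, any number of \emph{inferences}, each made of receivers for $(i-1,a)$, $(i,b)$ and $(i+1,c)$ on the bus of the parent and a sender for $(i,\delta_e(a,b,c))$ on the bus of the child;
\item to each bus, one more receiver, for some fact whose letter is a head letter that fits the mode.
\end{enumerate}
The predicates carry at most three buses, and a bounded number of components under construction. To build an inference, one rule quantifies its components and chooses $a,b,c$. Then $K$ rules choose the digits of $i$, least significant first, and add the interactions with the wires. The letters and the carries for $i\pm1$ are kept in the predicate name. A last rule allocates the new components.

Items 1 and 3 are built digit by digit in the same way. For item 1, the predicate name records the lowest digit and whether all other digits are zero, which determines the initial letter. A bus is allocated once all its attachments are built, and the buses of the children are passed to separate predicate atoms. There are polynomially many rules, and the width is $O(\ell)$.

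If the machine accepts, take the modes of an accepting computation. Attach senders or inferences for all true facts, and choose true facts in item 3. This system is matched.

Conversely, take a matched system. Give each node the word obtained from the initial configuration by applying the functions $\delta_e$ along its branch. By induction from the root, each sender, and hence each receiver, carries a fact that is true of the word at its bus. By item 3 and a second induction, each word is a configuration that fits its mode. So the machine accepts.
\end{proof}

\subsection{Invariants of Unbounded Order}

\begin{theorem}\label{thm:undec}
There is a signature over which no sound verifier answers \safe\ on all deadlock queries with the following property: each deadlock of each canonical net violates a counting invariant, whose order may depend on the net.
\end{theorem}
\begin{proof}
We reduce from Post's correspondence problem \cite{Post}, with nonempty words over $\{1,2\}$. A \emph{cell} holds $0$, $1$ or $2$ coins. A word $a_0\ldots a_r$ is represented by a chain of cells, in which cell $i$ initially holds $a_i$ coins. An interaction removes one coin from cell $i+1$ and moves cell $i$ from $0$ to $2$. Another one, which is unary, loops on each nonempty cell.

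A binary predicate generates the two chains that correspond to any nonempty sequence of pairs of the instance. One more interaction removes a coin from cell $0$ of both chains at once. The only deadlock is the marking in which all cells are empty.

The \emph{value} of a chain with contents $s_0,\ldots,s_r$ is $\sum_i2^is_i$. Distinct words over $\{1,2\}$ have distinct values. If the value is positive, a coin can be brought to cell $0$, starting from the lowest nonempty cell, without changing the value. So the deadlock is reachable when the two words are equal.

Give state $s$ of cell $i$ the weight $2^is$ in the first chain, and $2^i(2-s)$ in the second. Up to an additive constant, $y(m)$ is the difference of the two values. All transitions preserve it. With $j=y(m_0)\geq1$, the set $\{y\leq j,~y>j-1\}$ is a counting invariant, and the deadlock violates it when the words differ. A verifier as in the statement would thus answer \safe\ exactly on the instances without a solution.
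\end{proof}

\section{Related Work}\label{sec:related}

The closest work is \cite{BIS}, from which we take the model, the rewriting trees and the canonical nets. Parameterized traps and $1$-invariants for architectures given by logical formul{\ae} appear in \cite{BEISW}. Esparza, Raskin and Welzel \cite{ERW} combine traps and siphons with $1$-balanced sets, whose definition already exempts the transitions that the set itself blocks. All of these are counting invariants of order one. These methods express exactly that the invariants exclude all errors, and pass the formula to a solver for monadic second-order logic. We know of no earlier method for recursive architectures that subsumes traps and mutexes in single exponential time.

For systems given by word transducers, safety with respect to inductive invariants with a bounded number of clauses is decidable in exponential space \cite{ERW2}. The corresponding problem for regular abstraction frameworks is $\mathsf{EXPSPACE}$-complete \cite{CEKW}. These results concern the exact question, as does our Theorem~\ref{thm:exact}. Their model allows global transitions, which ours lacks. For networks generated by graph grammars, Bozga, Iosif, Sangnier and Villani \cite{BISV} fold the whole family into finitely many Petri nets by a counting abstraction. Despite the similar name, that technique is different from ours. We do not claim to subsume it, nor the invariants of \cite{ERW2,CEKW}.

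Several of our ingredients are known in other settings. Inductive linear inequalities of a single net are studied in \cite{CF}. Equation (\ref{eq:balance}) is the marking equation split along a tree; the marking equation is combined with traps in \cite{EM}. Ordering one set of transitions by first firing, in a net and in its reverse, is borrowed from the characterization of continuous reachability by Fraca and Haddad \cite{FH}. Chains are bounded by the dimension of a space of affine functions or polynomials in program analysis \cite{Karr,MS}. Linear algebra is used to shrink the tables of dynamic programs over tree decompositions in \cite{BCKN}. To our knowledge, the certificates of Definition~\ref{def:certificate} and their use in place of quantification over invariants are new.

\section{Conclusions and Future Work}\label{sec:conclusion}

For the recursive architectures of \cite{BIS}, over a fixed signature, deciding whether traps and mutexes prove safety takes doubly exponential time in the worst case. Proving safety whenever they do takes only single exponential time. The same holds for the larger class of counting invariants of any fixed order $k$, and the best possible exponent of the width lies between $k+1$ and $k+2$.

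Closing this gap is one open question. Another is whether certificates extend to broadcast interactions. Finally, our results are worst-case bounds, and we have not implemented the algorithm. A practical version would have to explore certificates symbolically instead of enumerating them.

\end{document}
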